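# The Price of Chaining in Robust Process Flexibility Designs with Contribution Margin Differentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Problem definition:* We consider $n$ identical plants and $n$ products that are grouped by profit margin, with demand uncertainty that is symmetric within each group. We ask how much worst-case profit a long chain can lose against the best design that assigns two plants to each product. *Academic/practical relevance:* With one group the loss is known to be zero. With two groups of equal size, Wang, Wang and Zhang (2020) proved that the alternate long chain is the best long chain and that a design outside this class can beat it. They did not bound the loss. *Methodology:* We prove covering inequalities for edge-colored graphs and construct matching examples from expanders and small trees. *Results and Managerial Implications:* For two equal groups with margins $P_H>P_L$, the alternate long chain earns at least a fraction $3(P_H+P_L)/(3P_H+5P_L)$ of the optimum. For $n\ge 24$ this is exact, and no design with two plants per product has a better guarantee. As the worst-case profit grows, the exact guarantee tends to $(2P_H+2P_L)/(2P_H+3P_L)$, so the relative loss does not vanish. Against connected designs with two plants per product, the largest loss is only of order $\log n$. For arbitrary margins and group sizes, some long chain always earns $2/3$ of the optimum, and no larger constant is valid. Separating product groups can therefore be worth a constant share of profit, and we determine how large that share can be.

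*Key words:* Process flexibility; Long chain; Profit maximization; Robust optimization; Expanders.

---

## 1. Introduction

A manufacturer must decide which plants can build which products before it learns the demand. Each plant–product link is costly, so a natural policy is to qualify two plants for every product. The standard advice on choosing them comes from Jordan and Graves (1995): join all plants and products in one cycle, the *long chain*.

When products are interchangeable, this advice has a strong worst-case justification. Call a design a *2-flexibility design* if each product can be made in exactly two plants. Simchi-Levi and Wei (2015) proved that, with equally many products and identical plants, no such design beats the long chain under a symmetric demand uncertainty set.

Products often differ in margin, and then their positions in the chain matter. Wang et al. (2020) studied two equally large groups of high and low margin products. They proved that the *alternate long chain*, in which the two groups take turns, is the most robust long chain. They also showed that two separate chains, one for each group, sometimes do better. Their numerical results nevertheless suggested that designs which spread out the groups stay very close to optimal.

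One might therefore hope to improve their theorem to say that the alternate long chain is nearly optimal among all 2-flexibility designs, at least in large systems. We determine how far such an improvement can go.

### 1.1. Main Results and Contributions

All results concern $n$ unit-capacity plants, $n$ products, and worst-case profit over uncertainty sets that are symmetric within each margin group.

In Section 3 we consider two equal groups. We prove two bounds on the advantage of a 2-flexibility design over the alternate long chain, and both are attained for every pair of margins. For $n\ge24$, the alternate long chain guarantees exactly a fraction
$$\frac{3(P_H+P_L)}{3P_H+5P_L}>\frac34$$
of the best 2-flexibility profit. No 2-flexibility design chosen without knowledge of the uncertainty set guarantees more. The largest possible advantage depends sharply on which competitors are allowed, as Table 1 shows.

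**Table 1. Largest advantage over the alternate long chain (two equal groups, $n\ge4$)**

| Competing 2-flexibility designs | Largest advantage in worst-case profit |
|---|---|
| Long chains | $0$ (Wang et al. 2020) |
| Two products per plant | Exactly $P_L$ |
| Connected | At most $(1+\log_2 n)P_L$; at least $(\frac16\log_2\frac n6-1)P_L$ for infinitely many $n$ |
| All | $O(n)P_L$; at least $(\frac n{144}-1)P_L$ when $24$ divides $n$ |

In Section 4 we show that the loss is shared by chaining strategies in general. Our examples pool the high margin products on a few plants and give the low margin products small separate cells. These designs meet all demand. For two equal groups, every long chain earns at most about $(2P_H+2P_L)/(2P_H+3P_L)$ of their profit. For suitable unequal groups the fraction falls to about $(P_H+P_L)/(P_H+2P_L)$. The same limits apply to every connected 2-flexibility design, and to every $k$-chain with $k=o(n)$, although a $k$-chain has $kn$ links and our designs have $2n$. These examples use a small constant fraction of capacity. A further example has a smaller, but still linear, gap when total demand always equals total capacity.

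In Section 5 we allow any number of margins and any group sizes. We convert any 2-flexibility design into a long chain that earns at least $2/3$ of its profit in every demand scenario. The examples of Section 4 show that $2/3$ is the best constant. Section 6 concludes.

### 1.2. Literature Review

The closest papers are Simchi-Levi and Wei (2015) and Wang et al. (2020). We use their method of comparing designs through bottlenecks that contain prescribed numbers of products. Our covering numbers are special values of the Dual Margin Group Index (DMGI) of Wang et al. In the proof of their Proposition 2, two separate chains exceed the alternate long chain by $P_L$ in one index. To our knowledge, neither a gap that grows with $n$ nor a sharp upper bound was known.

For expected sales with equal margins, Simchi-Levi and Wei (2012) proved that the long chain is optimal when all plants and products have degree two. Désir et al. (2016) found disconnected designs with $2n$ links that beat it under certain i.i.d. demands. The observation that disconnection can help thus predates our work. Our examples need two product groups, since with one group the long chain is optimal in our setting.

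Expanders were brought into flexibility design by Chou et al. (2011) and developed by Chen et al. (2015, 2019). Li et al. (2026) study the optimality of random regular graphs among sparse designs. These papers ask how many links are needed to approach full flexibility. We keep two links per product, and we use an expander for one group in order to free plants for the other.

We also use several standard tools, which are credited where they appear.

## 2. Model

There are $n\ge 2$ plants of unit capacity and a set $B$ of $n$ products. The products are partitioned into groups $S_1,\dots,S_T$ with margins $0<P_1<\dots<P_T$, and $p_i$ denotes the margin of product $i$. A design $\mathcal A$ is a set of product–plant links. Its profit under demand $\boldsymbol d\ge0$ is
$$g(\mathcal A,\boldsymbol d)=\max\Big\{\sum_{(i,j)\in\mathcal A}p_ix_{ij}\ :\ \sum_jx_{ij}\le d_i\ \ \forall i,\quad \sum_ix_{ij}\le1\ \ \forall j,\quad \boldsymbol x\in\mathbb R_+^{\mathcal A}\Big\}.$$
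Its maximum sales $s(\mathcal A,\boldsymbol d)$ are defined in the same way with all margins equal to one.

### 2.1. Notation

For $Y\subseteq B$, let $d(Y)=\sum_{i\in Y}d_i$, and let $\nu_{\mathcal A}(Y)$ be the number of plants linked to a product in $Y$.

As in Section 4.2 of Wang et al. (2020), a 2-flexibility design links each product to exactly two plants and places no restriction on plant degrees. We view it as a loopless multigraph whose **vertices are the plants** and whose **edges are the products**. Then $\nu_{\mathcal A}(Y)=|V(Y)|$, where $V(Y)$ is the set of vertices covered by $Y$. An unused plant counts as a component. The design is *regular* if every plant makes exactly two products.

A *$k$-chain* lists the products in some order and links the $i$th product to plants $i,\dots,i+k-1$ modulo $n$. A long chain is a 2-chain.

When $T=2$, we denote the groups by $S_H,S_L$ and the margins by $P_H>P_L$, and we set
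$$\Delta=P_H-P_L,\qquad \rho=\frac{P_L}{P_H+P_L}<\frac12.$$
The *type* of $Y$ is $\boldsymbol k=(k_H,k_L)=(|Y\cap S_H|,|Y\cap S_L|)$. The *covering number* $\nu_{\mathcal A}(\boldsymbol k)$ is the minimum of $\nu_{\mathcal A}(Y)$ over sets of type $\boldsymbol k$. We speak of *two equal groups* when $|S_H|=|S_L|=m\ge2$ and $n=2m$. In that case $\mathcal{AL}$ denotes the alternate long chain.

### 2.2. Uncertainty Sets and Worst-Case Profit

A *rearrangement* of $\boldsymbol d$ permutes its entries within each group. A nonempty set $U\subseteq\mathbb R^n_+$ is *part-wise independently symmetric* if it is a product of one set for each group and is closed under rearrangements (Wang et al. 2020). Every uncertainty set in this paper is of this kind. The worst-case profit is
$$R(\mathcal A,U)=\inf_{\boldsymbol d\in U}g(\mathcal A,\boldsymbol d).$$

Most of our examples use the set $U(a_H,x_H;\,a_L,x_L)$. It consists of all demand vectors in which $a_H$ high margin products have demand $x_H$, $a_L$ low margin products have demand $x_L$, and the rest have demand zero. Products with positive demand are called *active*.

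The following lemma combines max-flow min-cut with the greedy property of polymatroids (Edmonds 1970). All proofs appear in Appendix A.

**Lemma 1.** *Let $P_0=0$, and let $\boldsymbol d^{\,t}$ be $\boldsymbol d$ with the demands of all products of margin below $P_t$ set to zero. For every design,*
$$s(\mathcal A,\boldsymbol d)=\min_{Y\subseteq B}\{\nu_{\mathcal A}(Y)+d(B\setminus Y)\},\qquad g(\mathcal A,\boldsymbol d)=\sum_{t=1}^T(P_t-P_{t-1})\,s(\mathcal A,\boldsymbol d^{\,t}).\tag{1}$$

In particular, all demand can be met if and only if $d(Y)\le\nu_{\mathcal A}(Y)$ for every $Y$. With two margins, and with $X$ the set of active products, (1) gives
$$g(\mathcal A,\boldsymbol d)\le\Delta\,d(S_H)+P_L\,s(\mathcal A,\boldsymbol d)\le\Delta\,d(S_H)+P_L\,\nu_{\mathcal A}(X).\tag{2}$$

## 3. Worst-Case Performance of the Alternate Long Chain among 2-Flexibility Designs

This section assumes two equal groups.

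### 3.1. A Sharp Performance Guarantee

**Theorem 1.** *With two equal groups, every 2-flexibility design $\mathcal A$ and every part-wise independently symmetric set $U$ satisfy*
$$R(\mathcal A,U)\le\Big(1+\frac\rho2\Big)R(\mathcal{AL},U)+\frac{P_L}2\tag{3}$$
*and*
$$R(\mathcal A,U)\le\Big(1+\frac{2\rho}3\Big)R(\mathcal{AL},U).\tag{4}$$

Both bounds are attained by *split designs*. In a split design the low margin products form $\lfloor m/2\rfloor$ vertex-disjoint paths of two edges, together with one isolated edge if $m$ is odd. We call a two-edge path a *cell*; it has two products and three plants. The $m$ high margin products form a graph on the remaining $\lfloor m/2\rfloor$ plants.

Let $R^*(U)$ be the largest worst-case profit of a 2-flexibility design. Define the *guarantee* of $\mathcal A$ as $\kappa(\mathcal A)=\inf_U R(\mathcal A,U)/R^*(U)$, over part-wise independently symmetric sets with $R^*(U)>0$.

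**Theorem 2.** *Consider two equal groups with any margins $P_H>P_L>0$.*

*(a) For every odd $b\ge3$ there are a system size $n$, a split design $\mathcal A$ and a set $U$ such that $R(\mathcal{AL},U)=b(P_H+P_L)$ and (3) holds with equality.*

*(b) For every even $n\ge24$ and every 2-flexibility design $\mathcal A$,*
$$\kappa(\mathcal A)\le\kappa(\mathcal{AL})=\frac{3(P_H+P_L)}{3P_H+5P_L}.$$

For a small example, take $n=20$, $P_H=2$ and $P_L=1$. Place the ten high margin products on the complete graph with five plants, and place the other products in five cells. Under $U(2,\frac32;\,3,2)$ this design earns $11$ in the worst case, while the alternate long chain earns $9$. In the chain, the active products of both groups can fall in the same short stretch. In the split design they never compete.

We next outline the proof of Theorem 1. Let
$$\lambda(\boldsymbol k)=\max\{2k_H,\ 2k_L,\ k_H+k_L+1\}.$$
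In $\mathcal{AL}$, every nonempty proper subset of $B$ of type $\boldsymbol k$ covers at least $\lambda(\boldsymbol k)$ plants. The following proposition limits how much another design can improve on this.

**Proposition 1.** *Let $\mathcal A$ be a 2-flexibility design with two equal groups, and let $u$ be the number of plants that make no low margin product. For $1\le k_H,k_L\le m$ and $b=\max\{k_H,k_L\}$:*

*(a) $\nu_{\mathcal A}(\boldsymbol k)\le\lambda(\boldsymbol k)+\lceil b/2\rceil$;*

*(b) $\nu_{\mathcal A}(\boldsymbol k)\le\lambda(\boldsymbol k)+u$;*

*(c) $\nu_{\mathcal A}(0,k_L)\le2k_L-\min\{\lfloor k_L/2\rfloor,u\}$.*

Part (a) bounds the gain in sales by about a quarter of the sales of $\mathcal{AL}$. By part (b), any gain requires withdrawing plants from the low margin group. By part (c), that withdrawal creates a bottleneck within the group. Together, the three parts also bound the gain by about half of the high margin demand. These two limits produce the exact dependence on the margins.

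### 3.2. Regular and Connected Designs

Call a design *$w$-thin* if its products can be placed in a cyclic order in which every interval $I$ is linked to at most $|I|+w$ plants. This definition applies to designs of any degree.

**Lemma 2.** *A $k$-chain is $(k-1)$-thin. A regular 2-flexibility design is 2-thin. A 2-flexibility design with $c$ components is $(c+1+\log_2n)$-thin.*

**Theorem 3.** *Consider two equal groups and part-wise independently symmetric sets $U$.*

*(a) Every regular 2-flexibility design satisfies $R(\mathcal A,U)\le R(\mathcal{AL},U)+P_L$. Equality is attained for every even $n\ge4$.*

*(b) Every 2-flexibility design with $c$ components satisfies*
$$R(\mathcal A,U)\le R(\mathcal{AL},U)+(c+\log_2n)P_L.$$

*(c) For $n=6\cdot4^h$ with $h\ge1$, there are a connected 2-flexibility design $\mathcal A$, with at most three products per plant, and a set $U$ such that*
$$R(\mathcal A,U)\ge R(\mathcal{AL},U)+\Big(\frac16\log_2\frac n6-1\Big)P_L.$$

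Part (a) shows that the two separate chains of Wang et al. (2020) already achieve the largest advantage available to a regular design. Part (b) shows that an advantage linear in $n$ requires linearly many components, as in a split design.

## 4. Chained Designs vs. Split Designs in Large Systems

We now show that all thin designs can lose a constant share of a profit that is itself linear in $n$.

**Theorem 4.** *Fix $P_H>P_L>0$ and $\varepsilon>0$. There is $\beta>0$ such that each of the following holds for infinitely many $n$.*

*(a) With two equal groups, there are a 2-flexibility design $\mathcal A$ and a part-wise independently symmetric set $U$ such that $\mathcal A$ meets every demand in $U$, $R(\mathcal A,U)\ge\beta nP_L$, and every $\beta n$-thin design $\mathcal C$ satisfies*
$$R(\mathcal C,U)\le\Big(\frac{2P_H+2P_L}{2P_H+3P_L}+\varepsilon\Big)R(\mathcal A,U).$$

*(b) With two groups of suitable unequal sizes, the same holds with*
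$$R(\mathcal C,U)\le\Big(\frac{P_H+P_L}{P_H+2P_L}+\varepsilon\Big)R(\mathcal A,U).$$

The fraction in (a) equals $1/(1+\rho/2)$, so by (3) it cannot be lowered. By Lemma 2, for large $n$ the theorem covers every connected 2-flexibility design and every $k$-chain with $k\le\beta n$. The competing design may be chosen with full knowledge of $U$.

As $P_H/P_L\to1$, the two fractions tend to $4/5$ and $2/3$. This is consistent with Simchi-Levi and Wei (2015), whose uncertainty sets are symmetric across all products. The gain comes from knowing how demand is divided between the groups, and the margins determine what that gain is worth.

The constant $\beta$ is small, and the sets in Theorem 4 leave most capacity idle. Idle capacity is not needed for a linear gap. In the next example both groups have the same uncertainty set, and total demand always equals total capacity.

**Proposition 2.** *Consider two equal groups with $n$ divisible by $24$, and let*
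$$U^\circ=\{\boldsymbol d\in[0,\tfrac32]^n:\ d(S_H)=d(S_L)=n/2\}.$$
*There is a 2-flexibility design $\mathcal A$ with at most four products per plant such that every $w$-thin design $\mathcal C$ satisfies*
$$R(\mathcal A,U^\circ)\ge R(\mathcal C,U^\circ)+\Big(\frac n{144}-w\Big)P_L.$$

## 5. Generating an Effective Long Chain under Arbitrary Margins

We now allow any number of groups of any sizes. A *trail* is a walk that repeats no edge. The following procedure turns a 2-flexibility design into a long chain in polynomial time, without using the margins or any demand information.

**Algorithm 1 (Trail interleaving)**

1. Partition the edges of $\mathcal A$ into at most $n/2$ trails.
2. For each trail $e_1,\dots,e_\ell$ with $\ell\ge2$, form a block that lists its edges in order. Create one slot between $e_i$ and $e_{i+1}$ for each $i=2,\dots,\ell-1$.
3. Put each one-edge trail into its own slot, and discard the unused slots.
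4. Concatenate the blocks cyclically, and return the long chain with this product order.

**Theorem 5.** *For every 2-flexibility design $\mathcal A$, Algorithm 1 can be carried out. Its output $\mathcal C$ satisfies*
$$g(\mathcal C,\boldsymbol d)\ge\tfrac23\,g(\mathcal A,\boldsymbol d)$$
*for all positive margins and all $\boldsymbol d\ge0$. Hence, for every $U$, some long chain has worst-case profit at least $\frac23R^*(U)$. No larger constant is valid in this last statement for all margins and group sizes, even with two groups and part-wise independently symmetric sets.*

## 6. Concluding Remarks

With two equal groups, the optimality of the alternate long chain extends to regular designs up to one unit of low margin sales. It extends to connected 2-flexibility designs up to logarithmically many units. Against all 2-flexibility designs it extends only up to a constant factor, which we have determined for every pair of margins. For $n\ge24$, a firm that does not know its uncertainty set cannot obtain a better guarantee from another 2-flexibility design. A firm that does know it may gain substantially by separating the groups.

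Three questions remain open. First, for a fixed pair of margins and arbitrary group sizes, the guarantee of the best long chain lies between $2/3$ and $(P_H+P_L)/(P_H+2P_L)$, and we do not know its value. Second, the leading constants in Theorem 3(b) and (c) differ by a factor of six. Third, we have not determined the largest gap at full load.

---

## Appendix A: Proofs

**Proof of Lemma 1.** Join a source to each plant with capacity one, give the links infinite capacity, and join product $i$ to a sink with capacity $d_i$. A finite cut that leaves the sink arcs of $Y$ uncut must cut the source arcs of all plants linked to $Y$. Cutting these arcs and the sink arcs of $B\setminus Y$ suffices. This gives the first formula.

The profit of a production plan is $\sum_t(P_t-P_{t-1})z_t$, where $z_t\le s(\mathcal A,\boldsymbol d^{\,t})$ is its sales of products with margin at least $P_t$. Start with a maximum flow for $\boldsymbol d^{\,T}$, and augment it along shortest paths to maximum flows for $\boldsymbol d^{\,T-1},\dots,\boldsymbol d^{\,1}$ in turn. No augmentation lowers the flow on a sink arc, so the final plan attains all $T$ bounds. □

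Proposition 1 needs two lemmas. The first is the fact behind the one-group theorem of Simchi-Levi and Wei (2015).

**Lemma 3.** *Let a multigraph, possibly with loops, have equally many vertices and edges. Its edges can be ordered so that, for every $j$, the first $j$ edges cover at most $j+1$ vertices.*

*Proof.* Sort the components in nondecreasing order of their number of vertices minus their number of edges. These differences sum to zero, so all their partial sums are nonpositive. Within each component, list the edges so that every initial segment is connected. An initial segment of the whole list then consists of complete components, which together have no more vertices than edges, and at most one further connected subgraph. □

**Lemma 4.** *Let $W$ be a set of vertices and $E$ a set of edges in a loopless multigraph. For $J\subseteq E$, put $\sigma(J)=2|J|-|V(J)\setminus W|$. For each $0\le j\le|E|$, some $J\subseteq E$ has $|J|=j$ and $\sigma(J)\ge\min\{\lfloor j/2\rfloor,\sigma(E)\}$.*

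*Proof.* Adding an edge never lowers $\sigma$. If $\sigma(J)<\sigma(E)$, then either an edge of $E\setminus J$ meets $W\cup V(J)$, or two edges of $E\setminus J$ meet each other. Hence adding at most two edges raises $\sigma$ by at least one. Starting from the empty set, we reach the target in at most $\lfloor j/2\rfloor$ such steps. We then add arbitrary edges until there are $j$. □

**Proof of Proposition 1.** (a) Order the edges as in Lemma 3. Regard $k_H$ and $k_L$ as quotas, and let $Q$ be the shortest initial segment that fills one of them. Let $k'$ be the quota of the other group, and suppose that $Q$ contains $k'-j$ of that group's products. Then $1\le j\le b$, and $W=V(Q)$ satisfies
$$|W|\le k_H+k_L-j+1.$$
Let $E$ consist of the remaining $m-k'+j$ products of that group. Only $2m-|W|$ plants lie outside $W$, so
$$\sigma(E)\ge2(m-k'+j)-(2m-|W|)=|W|+2j-2k'.$$
Choose $J\subseteq E$ of size $j$ by Lemma 4. The set $Q\cup J$ has type $\boldsymbol k$, and the number of plants it covers is
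$$|W|+2j-\sigma(J)\le\max\{k_H+k_L+1+\lceil j/2\rceil,\ 2k'\}\le\lambda(\boldsymbol k)+\lceil b/2\rceil.$$

(b) First suppose that $u=0$. The $m$ low margin edges then form a perfect matching. Contracting them leaves a multigraph with $m$ vertices and $m$ high margin edges. By Lemma 3, there are $k_H$ high margin edges that together meet at most $k_H+1$ matching edges.

Suppose that these high margin edges cover both ends of $t$ matching edges and exactly one end of $r$ others. Then $t+r\le k_H+1$ and $2t+r\le2k_H$. Add $k_L$ matching edges, taking first those with two covered ends and then those with one. The number of covered plants becomes
$$\begin{cases}2t+r,&k_L\le t,\\ t+r+k_L,&t<k_L\le t+r,\\ 2k_L,&k_L>t+r.\end{cases}$$
Each value is at most $\lambda(\boldsymbol k)$.

For general $u$, the $2m$ ends of the low margin edges occupy $2m-u$ plants. Keep one end at each of these plants, and move the other $u$ ends to the $u$ unoccupied plants, one to each. In the resulting design $\mathcal A'$ the low margin edges form a perfect matching. Only $u$ ends have moved, so $\nu_{\mathcal A}(Y)\le\nu_{\mathcal A'}(Y)+u$ for every $Y$. The claim follows from the case $u=0$.

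(c) Apply Lemma 4 with $W=\emptyset$ and $E=S_L$, for which $\sigma(E)=u$. □

The next lemma converts covering numbers into profit bounds. No product sells more than two units in a 2-flexibility design, and truncating demands at two commutes with rearrangement. When comparing such designs we may therefore assume that $U\subseteq[0,2]^n$. The high margin products of $\mathcal{AL}$ use disjoint pairs of plants, so for $\boldsymbol d\in[0,2]^n$,
$$g(\mathcal{AL},\boldsymbol d)=\Delta\,d(S_H)+P_L\,s(\mathcal{AL},\boldsymbol d).\tag{A.1}$$

**Lemma 5.** *Consider two equal groups, a 2-flexibility design $\mathcal A$ and $\boldsymbol d\in[0,2]^n$. Let $\boldsymbol d'$ minimize $s(\mathcal A,\cdot)$ over the rearrangements of $\boldsymbol d$, and put $\gamma=s(\mathcal A,\boldsymbol d')-s(\mathcal{AL},\boldsymbol d)$. Then*
$$g(\mathcal A,\boldsymbol d')\le g(\mathcal{AL},\boldsymbol d)+\gamma P_L.\tag{A.2}$$
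*If $\gamma>0$, there is a type $\boldsymbol k$ with $1\le k_H,k_L\le m-1$ such that*
$$s(\mathcal{AL},\boldsymbol d)\ge\lambda(\boldsymbol k),\qquad \gamma\le\nu_{\mathcal A}(\boldsymbol k)-\lambda(\boldsymbol k),\qquad \gamma\le d(S_H)+\nu_{\mathcal A}(0,k_L)-\lambda(\boldsymbol k).\tag{A.3}$$

*Proof.* Inequality (A.2) follows from (2) and (A.1).

Let $Y$ attain the minimum in (1) for $s(\mathcal{AL},\boldsymbol d)$, and let $\boldsymbol k$ be its type. Rearrange $\boldsymbol d$ so that the demands of $Y$ move onto a set attaining $\nu_{\mathcal A}(\boldsymbol k)$. By (1),
$$\gamma\le\nu_{\mathcal A}(\boldsymbol k)-\nu_{\mathcal{AL}}(Y).$$
If a coordinate of $\boldsymbol k$ is zero, then $\nu_{\mathcal{AL}}(Y)=2|Y|$. If a coordinate is $m$, then $\nu_{\mathcal{AL}}(Y)=n$. In both cases $\gamma\le0$.

Otherwise $Y$ is a nonempty proper subset of the edges of a cycle, and each group is a matching in that cycle. Hence $\nu_{\mathcal{AL}}(Y)\ge\lambda(\boldsymbol k)$, which gives the first two inequalities of (A.3).

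For the third, move the demands of $Y\cap S_L$ onto a set attaining $\nu_{\mathcal A}(0,k_L)$. This gives
$$s(\mathcal A,\boldsymbol d')\le\nu_{\mathcal A}(0,k_L)+d(S_H)+d(S_L\setminus Y).$$
Now subtract $s(\mathcal{AL},\boldsymbol d)\ge\lambda(\boldsymbol k)+d(S_L\setminus Y)$. □

**Proof of Theorem 1.** Fix $\boldsymbol d\in U\subseteq[0,2]^n$ and use the notation of Lemma 5. Write $D=d(S_H)$ and $M=s(\mathcal{AL},\boldsymbol d)$. We claim that
$$M\ge2\psi\quad\text{and}\quad D\ge\psi,\qquad\text{where }\psi=\max\{2\gamma-1,\ 3\gamma/2\}.\tag{A.4}$$
This is immediate if $\gamma\le0$. Suppose that $\gamma>0$, take $\boldsymbol k$ from (A.3), and let $b=\max\{k_H,k_L\}$. Proposition 1(a) and (b) give $\gamma\le\lceil b/2\rceil$ and $\gamma\le u$.

We have $M\ge\lambda(\boldsymbol k)\ge\max\{2b,3\}$. For every integer $b\ge1$, this maximum is at least $4\lceil b/2\rceil-2$ and at least $3\lceil b/2\rceil$. Thus $M\ge2\psi$.

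By (A.3) and Proposition 1(c), $D\ge\gamma+\theta$, where
$$\theta=\lambda(\boldsymbol k)-2k_L+\min\{\lfloor k_L/2\rfloor,u\}.$$

*Case 1: $u\le\lfloor k_L/2\rfloor$.* Then $\theta\ge u\ge\gamma$, so $D\ge2\gamma\ge\psi$.

*Case 2: $u>\lfloor k_L/2\rfloor$.* Then $\theta\ge2(b-k_L)+\lfloor k_L/2\rfloor\ge\lfloor b/2\rfloor$. Also $\theta\ge1$: for $b\ge2$ this follows from the last bound, and for $b=1$ we have $\lambda(\boldsymbol k)-2k_L=1$. Therefore $\gamma\le\theta+1\le2\theta$. It follows that $D\ge2\gamma-1$ and $D\ge3\gamma/2$.

This proves (A.4). By (A.1), $g(\mathcal{AL},\boldsymbol d)=\Delta D+P_LM\ge(P_H+P_L)\psi$, and so
$$\gamma P_L\le\min\Big\{\frac\rho2\,g(\mathcal{AL},\boldsymbol d)+\frac{P_L}2,\ \ \frac{2\rho}3\,g(\mathcal{AL},\boldsymbol d)\Big\}.$$
Since $\boldsymbol d'\in U$, (A.2) gives $R(\mathcal A,U)\le g(\mathcal{AL},\boldsymbol d)+\gamma P_L$. Substituting the last display and taking the infimum over $\boldsymbol d$ proves (3) and (4). □

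**Proof of Theorem 2.** (a) There are 4-regular graphs of arbitrarily large girth (Erdős and Sachs 1963). Take one with no cycle shorter than $b$, and use it as the high margin graph of a split design $\mathcal A$. It has $m\ge b$ edges and $m/2$ vertices, as required. Let
$$U=U\big(b-1,\tfrac b{b-1};\ b,2\big).$$

For $1\le j\le b-1$, any $j$ high margin edges form a forest and so cover at least $j+1\ge jb/(b-1)$ plants. All $b$ units of high margin demand are therefore met. A cell sells two units if one of its products is active, and three if both are. Since $b$ is odd, low margin sales are at least $(3b+1)/2$.

In $\mathcal{AL}$, the active products can form one interval of $2b-1$ products, which covers $2b$ plants. By (2), $R(\mathcal{AL},U)\le\Delta b+2bP_L=b(P_H+P_L)$. Together with (3), this gives
$$bP_H+\frac{3b+1}2P_L\le R(\mathcal A,U)\le\Big(1+\frac\rho2\Big)R(\mathcal{AL},U)+\frac{P_L}2\le bP_H+\frac{3b+1}2P_L.$$
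Hence equality holds throughout.

(b) For $b=3$, the argument above only needs the high margin graph to be simple, and an isolated low margin edge does not reduce the sales. A simple graph with $m$ edges on $\lfloor m/2\rfloor$ vertices exists for every $m\ge12$. We obtain a set $U$ with $R^*(U)\ge3P_H+5P_L$ and $R(\mathcal{AL},U)\le3(P_H+P_L)$. With (4), this gives the stated value of $\kappa(\mathcal{AL})$, which exceeds $3/4$.

Now let $\mathcal A$ be any 2-flexibility design. If two low margin products share a plant, then under $U(0,0;\,2,2)$ the design earns at most $3P_L$ in the worst case, while $\mathcal{AL}$ earns $4P_L$. Thus $\kappa(\mathcal A)\le3/4$. Otherwise $u=0$, and Proposition 1(b) with Lemma 5 gives $R(\mathcal A,U)\le R(\mathcal{AL},U)$ for every $U$. □

**Proof of Lemma 2.** For a $k$-chain, use its defining order.

A regular design is a disjoint union of cycles. List the cycles one after another, each in its own cyclic order. An interval then consists of complete cycles and at most two paths, so the design is 2-thin.

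For a design with $c$ components, we use the heavy-child idea of Sleator and Tarjan (1983). A spanning forest omits $c$ edges. Replace one end of each omitted edge by a new vertex. This yields a forest $F$ with $c$ components and the same $n$ edges. Every edge set covers at least as many vertices in $F$ as in the design.

Root each tree of $F$. List the edges tree by tree in depth-first preorder, exploring last, at every vertex, a child branch with the most edges. A child edge that is not explored last is called *light*. Its branch, including the edge itself, holds at most half of the edges below its upper end. Hence a path from a root contains at most $\log_2n$ light edges.

Let $I$ be a cyclic interval of this list that starts at position $i$, and let $e$ be the edge at that position. In $F$, the number of vertices covered by $I$ is $|I|$ plus the number of components of $I$. We count these components by their top vertices.

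At most $c$ top vertices are roots. Any other top vertex $v$ has its parent edge outside $I$ and a child edge in $I$. Parent edges precede child edges. So, whether or not $I$ wraps around, the parent edge of $v$ has position less than $i$, and that child edge has position at least $i$. The edges below $v$ directly follow its parent edge in the list, so $e$ lies below $v$.

There are two possibilities. Either $v$ is the upper end of $e$, or the child edge of $v$ that leads toward $e$ has position less than $i$. In the second case that edge is not the last child edge of $v$, so it is light. There are therefore at most $1+\log_2n$ such vertices $v$. □

The next observation is the sliding-interval argument. Its equal-group case is Lemma 3 of Wang et al. (2020).

**Lemma 6.** *Let $\mathcal C$ be a $w$-thin design with two groups, and let $1\le j\le n$. If $k_H$ is the floor or the ceiling of $j|S_H|/n$, then $\nu_{\mathcal C}(k_H,j-k_H)\le j+w$.*

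*Proof.* The $n$ cyclic intervals of length $j$ contain $j|S_H|/n$ high margin products on average. The counts in consecutive intervals differ by at most one. Hence both the floor and the ceiling occur. □

**Proof of Theorem 3.** (a) and (b). Let $\mathcal A$ be a $w$-thin 2-flexibility design with $w\ge1$. Take a type $\boldsymbol k$ with coordinates between $1$ and $m-1$, and let $a\le b$ be these coordinates.

If $a=b$, Lemma 6 gives $\nu_{\mathcal A}(\boldsymbol k)\le2a+w=\lambda(\boldsymbol k)+w-1$.

If $a<b$, Lemma 6 gives a set of $2a+1$ products that covers at most $2a+1+w$ plants and has $a+1$ products from the group with the larger coordinate. Add $b-a-1$ more products of that group. The resulting set has type $\boldsymbol k$ and covers at most $2b+w-1\le\lambda(\boldsymbol k)+w-1$ plants.

Lemma 5 now yields $R(\mathcal A,U)\le R(\mathcal{AL},U)+(w-1)P_L$, and Lemma 2 gives both upper bounds.

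For equality in (a), take one cycle for each group and $U=U(1,2;\,1,2)$. This design earns $2P_H+2P_L$. In $\mathcal{AL}$ the two active products can share a plant, and then the profit is $2P_H+P_L$.

(c) Start with a triangle. Join each of its vertices by an edge to the root of its own complete binary tree with $4^h$ leaves. The graph is connected and has $n=6\cdot4^h$ vertices and $n$ edges. Half of its vertices are leaves, and the others have degree three. Give the $n/2$ leaf edges the low margin and the other edges the high margin. Let
$$a=(4^h-1)/3,\qquad U=U(a,1;\ a,2).$$

*Claim: if a vertex set $Z$ contains exactly $a$ leaves, then at least $h$ edges have exactly one end in $Z$.* Logarithmic cut bounds of this kind are known for binary trees (see Bharadwaj and Chandran 2009). We prove the version that we need.

Telescope the indicator of $Z$ along the path from the triangle to each leaf, and sum over the leaves. The number of leaves below any non-triangle edge is a power of two. So, modulo $4^h$, the number $a$ is a sum of terms $\pm2^i$, with one term for each non-triangle edge that has exactly one end in $Z$.

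Write a residue modulo $4^h$ with $2h$ binary digits, append a zero on the right, and count the adjacent pairs of unequal digits. Adding $\pm2^i$ flips a contiguous, possibly empty, block of digits, so it changes the count by at most two. The count is zero for the residue $0$. It is $2h$ for $a$, whose digits are $0101\cdots01$. At least $h$ terms are therefore needed, which proves the claim.

Fix $\boldsymbol d\in U$. The graph has only one cycle, so every edge set covers at least as many vertices as it has edges. Hence all $a$ units of high margin demand can be met.

Next take a minimizer $Y$ in (1) for $s(\mathcal A,\boldsymbol d)$. Removing an inactive product from $Y$ does not increase the objective, and neither does adding an active low margin product. We may thus assume that $Y$ consists of all $a$ active leaf edges and $j\le a$ active high margin edges. Then $Z=V(Y)$ contains exactly $a$ leaves and some number $z$ of degree-three vertices, and
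$$s(\mathcal A,\boldsymbol d)=(a+z)+(a-j)=2a+z-j.$$

Count the edge ends at these $z$ vertices. The edges of $Y$ contribute $a+2j$. An edge with exactly one end in $Z$ is not in $Y$, and that end is not a leaf, so such edges contribute at least $h$ more. Thus $3z\ge a+2j+h\ge3j+h$.

By (1), $R(\mathcal A,U)\ge\Delta a+(2a+h/3)P_L$. In $\mathcal{AL}$ the active products can form one interval, so (2) gives $R(\mathcal{AL},U)\le\Delta a+(2a+1)P_L$. Finally, $h/3=\frac16\log_2(n/6)$. □

Theorem 4 uses a standard first-moment estimate for sparse random graphs.

**Lemma 7.** *Let $r\ge1$ be an integer, let $0<\eta<1$, and put $\alpha=(3e^2r)^{-1/\eta}$. For every $N\ge2$ there is a loopless multigraph with $N$ vertices and $rN$ edges in which any $j\le\alpha N$ edges cover at least $(1-\eta)j$ vertices.*

*Proof.* Choose the edges independently and uniformly among pairs of distinct vertices. Fix $1\le j\le\alpha N$, and let $v$ be the largest integer below $(1-\eta)j$. A violation places $j$ edges inside a set of $v$ vertices. This is impossible if $v\le1$. Otherwise its probability is at most
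$$\binom{rN}j\binom Nv\Big(\frac vN\Big)^{2j}\le\Big(\frac{erN}j\Big)^je^v\Big(\frac vN\Big)^{2j-v}\le\Big(e^2r\Big(\frac jN\Big)^\eta\Big)^j\le3^{-j}.$$
Here we used $v\le j\le N$ and $2j-v\ge(1+\eta)j$. These probabilities sum to less than one. □

**Proof of Theorem 4.** (a) Let $n=4N$, and let $\mathcal A$ be the split design whose high margin graph is given by Lemma 7 with $r=2$. Put
$$a=\lfloor\alpha N\rfloor,\qquad U=U\big(a,1-\eta;\ a,\tfrac32\big).$$
Lemma 7 and (1) show that all high margin demand is met. Each cell meets its own demand. Hence
$$R(\mathcal A,U)=a\big((1-\eta)P_H+\tfrac32P_L\big).$$

Let $\mathcal C$ be $\eta a$-thin. By Lemma 6, the active products can be placed so that they are linked to at most $(2+\eta)a$ plants. By (2),
$$R(\mathcal C,U)\le\Delta a+(2+\eta)aP_L\le(1+\eta)\,a\,(P_H+P_L).$$
The ratio of the two profits is at most
$$\frac{1+\eta}{1-\eta}\cdot\frac{2P_H+2P_L}{2P_H+3P_L}.$$
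Choose $\eta$ small enough for the given $\varepsilon$, and put $\beta=\eta\alpha/8$. For large $N$ we have $\beta n\le\eta a$ and $R(\mathcal A,U)\ge aP_L\ge\beta nP_L$.

(b) For an integer $q\ge1$, let $|S_H|=(q+1)N$ and $|S_L|=qN$, so that $n=(2q+1)N$. Give each low margin product two plants of its own. Place the high margin products on the remaining $N$ plants, using Lemma 7 with $r=q+1$. Put
$$a=\lfloor\alpha N/(q+1)\rfloor,\qquad U=U\big((q+1)a,\,1-\eta;\ qa,\,2\big).$$
This design $\mathcal A$ meets all demand, so
$$R(\mathcal A,U)=a\big((1-\eta)(q+1)P_H+2qP_L\big)\ge(1-\eta)\,qa\,(P_H+2P_L).$$

Let $\mathcal C$ be $a$-thin. Lemma 6 with $j=(2q+1)a$ gives $\nu_{\mathcal C}((q+1)a,qa)\le2(q+1)a$. By (2),
$$R(\mathcal C,U)\le(q+1)\,a\,(P_H+P_L).$$
The ratio is at most
$$\frac{q+1}{q(1-\eta)}\cdot\frac{P_H+P_L}{P_H+2P_L}.$$
Choose $q$ large and $\eta$ small, and put $\beta=\alpha/(2(q+1)(2q+1))$. For large $N$ we have $\beta n\le a$ and $R(\mathcal A,U)\ge\beta nP_L$. The smaller of the two values of $\beta$ works for both parts. □

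**Proof of Proposition 2.** Let $N=m/2$, which is even. For every even number of vertices and every degree $r\ge3$, there is an $r$-regular bipartite multigraph whose second largest adjacency eigenvalue is at most $2\sqrt{r-1}$ (Marcus et al. 2018). Place the $m$ **low** margin products on such a graph with $r=4$ and $N$ vertices. Place the **high** margin products in $m/2$ cells on the other $3m/2$ plants. The cells meet all $m$ units of high margin demand in every scenario of $U^\circ$.

Take $Y\subseteq S_L$ and write $|V(Y)|=xN$. As in Alon and Chung (1988), split the indicator of $V(Y)$ into a constant vector and an orthogonal vector, and evaluate the adjacency quadratic form. This gives $2|Y|\le4Nx^2+2\sqrt3\,Nx(1-x)$, that is,
$$|Y|\le m\,\varphi(x),\qquad \varphi(x)=x^2+\tfrac{\sqrt3}2\,x(1-x).$$
For $\boldsymbol d\in U^\circ$ it follows that
$$\nu_{\mathcal A}(Y)+d(S_L\setminus Y)\ge m\Big(\frac x2+\max\Big\{0,\,1-\frac32\varphi(x)\Big\}\Big).$$

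Let $x_0=25/36$. Then
$$\varphi(x_0)=\frac{625+275\sqrt3/2}{1296}<\frac{864}{1296}=\frac23.$$
The function $x/2+1-\frac32\varphi(x)$ decreases on $[0,1]$, because $\varphi'\ge\sqrt3/2$ there. So the lower bound above is at least $mx_0/2$ when $x\le x_0$, and it is clearly at least $mx_0/2$ when $x\ge x_0$. By (1), low margin sales are at least $25m/72$. Therefore
$$R(\mathcal A,U^\circ)\ge mP_H+\tfrac{25}{72}mP_L.$$

For a $w$-thin design $\mathcal C$, Lemma 6 gives a set of type $(2m/3,2m/3)$ that is linked to at most $4m/3+w$ plants. Give its products demand $3/2$ and all other products demand zero. This scenario lies in $U^\circ$, and (2) yields
$$R(\mathcal C,U^\circ)\le mP_H+(m/3+w)P_L.$$
The difference is at least $(m/72-w)P_L=(n/144-w)P_L$. □

**Proof of Theorem 5.** By Euler's theorem, a connected multigraph with at least one edge and $2j$ vertices of odd degree splits into $\max\{j,1\}$ trails. For a component with $v\ge2$ vertices, this number is at most $v/2$. Step 1 is therefore possible.

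Suppose that it produces $\tau\le n/2$ trails, of which $\tau_1$ have one edge. The number of slots is
$$(n-\tau_1)-2(\tau-\tau_1)=n-2\tau+\tau_1\ge\tau_1,$$
so Step 3 is possible as well.

For a set $Y$ of products, put $f(Y)=2\nu_{\mathcal A}(Y)-3|Y|$. This function is subadditive over disjoint sets. Consider a nonempty contiguous piece of a block, with $p$ edges of the block's trail and $q$ inserted edges. It covers at most $p+1+2q$ plants of $\mathcal A$, so its $f$-value is at most $q-p+2$. The positions of the slots give the following bounds.

| Piece of a block | Constraint | Upper bound on $f$ |
|---|---|---|
| Whole block | $q\le p-2$ | $0$ |
| Initial segment | $q\le p-1$ | $1$ |
| Final segment | $q\le p$ | $2$ |
| Any piece | $q\le p+1$ | $3$ |

An interval $I$ of the cyclic order is either one piece of a block, or a final segment followed by whole blocks and an initial segment, any of which may be absent. In both cases $f(I)\le3$, which means that
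$$\nu_{\mathcal A}(I)\le\tfrac32(|I|+1).$$

Split a proper subset $Y$ of $B$ into its maximal intervals $I_1,\dots,I_r$. Then
$$\nu_{\mathcal C}(Y)=\sum_{i=1}^r(|I_i|+1)\ge\tfrac23\sum_{i=1}^r\nu_{\mathcal A}(I_i)\ge\tfrac23\nu_{\mathcal A}(Y).$$
Also $\nu_{\mathcal C}(B)=n\ge\nu_{\mathcal A}(B)$. The first formula in (1) now gives $s(\mathcal C,\boldsymbol d)\ge\frac23s(\mathcal A,\boldsymbol d)$ for every $\boldsymbol d$, and the second gives the same inequality for profit.

Applying this to a design that attains $R^*(U)$ proves the worst-case statement. Finally, every long chain is 1-thin, and the fraction in Theorem 4(b) tends to $2/3$ as $P_H/P_L\to1$. No larger constant is therefore valid. □
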